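# Sharp Error Bounds for On-Policy LSPI with Bounded Invariant Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma & Powell (2010) bound the asymptotic sup-norm error of on-policy least squares policy iteration (LSPI) by a multiple of $\epsilon H^2$. Here $\epsilon$ is the error of one iteration and $H=1/(1-\gamma)$ is the horizon. We determine how far this can be improved when the invariant densities of all policies lie between two constants with ratio $K$.

Suppose the estimates use $F$ tensor Chebyshev polynomials in a fixed dimension, and the optimal value function is within $\epsilon$ of their span. We prove that the asymptotic mean error is $O(\epsilon H\min\{H,K^2\log(KF)\})$, with no mixing assumption. An analogous bound holds for any evaluation method when the value functions are uniformly Lipschitz.

We then show that the bound is sharp for $H\ge10$, $K\ge200$ and every sufficiently large degree $N\ge H^3$. The example has smooth post-decision value functions and at most three decisions per state. From a suitable initial policy, LSPI with its large-sample estimates enters a cycle that attains the bound.

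## 1 Introduction

In terms of the post-decision state $z$, Bellman's equation for a discounted problem reads

$$V^*(z)=\mathbb E\Big[\sup_u\{C(x,u)+\gamma V^*(S(x,u))\}\,\Big|\,z\Big],$$

where $x$ is the next pre-decision state and $S(x,u)$ is the state just after decision $u$. Approximate policy iteration alternates between estimating the value of a policy and acting greedily on the estimate. An evaluation error $\epsilon$ can cost about $\epsilon H$ in one iteration. The classical analysis lets these costs accumulate over $H$ iterations, which gives $\epsilon H^2$.

Ma & Powell (2010, Theorems 4 and 5) state this bound for on-policy LSPI with Chebyshev approximation. To construct their basis, they also assume bounds on the invariant density of each policy. Those bounds play no part in their analysis of error accumulation. We ask what the bounds are worth when they are two-sided and uniform over policies.

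They shorten the accumulation from $H$ iterations to about $K^2\log F$, where $K$ is the ratio of the two density bounds. Consider polynomial estimates of degree $N$ in each of $d$ variables, so that $F=(N+1)^d$. Suppose $V^*$ is within $\epsilon$ of such a polynomial. For fixed $d$, $H\ge10$, $K\ge200$ and large $N\ge H^3$, we prove that the worst asymptotic error has order

$$\epsilon H\min\{H,\;K^2\log F\}. \tag{1}$$

Thus a bounded density ratio replaces one factor of $H$ by $\log F$, however slowly the chains mix. On the other hand, a ratio of order $\sqrt{H/\log F}$ already restores the classical bound.

The upper bound allows continuous decisions and random errors. The lower bound uses finite decision sets and a chosen initial policy. Its evaluation errors are those produced by on-policy least squares temporal differences (LSTD) with Chebyshev polynomials, for any number of collapsed transitions.

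Section 2 discusses earlier work, and section 3 fixes the model and the algorithm. Section 4 proves the upper bound. Section 5 constructs the example and derives (1). Section 6 concludes.

## 2 Literature Review

Figure 1 lists the factor by which the error of one iteration is multiplied in several analyses.

| | Setting | Loss | Factor |
|---|---|---|---|
| Bertsekas & Tsitsiklis (1996) | general | sup norm | $H^2$ |
| Munos (2003), Scherrer (2014) | concentrability | weighted norm | $H^2\times$ coefficient |
| Ma & Powell (2010) | on-policy, Chebyshev | mean sup norm | $H^2$ |
| Scherrer & Lesner (2012) | non-stationary policies | sup norm | $H$ |
| Murthy et al. (2023) | finite, irreducible | average reward | 1/(least stationary probability) |
| This paper | density ratio $K$, polynomials | mean sup norm | $H\min\{H,K^2\log(KF)\}$ |

Figure 1: Error amplification in approximate policy iteration

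### 2.1 Error propagation and oscillation

Bertsekas & Tsitsiklis (1996) prove the $\epsilon H^2$ bound and show that it is tight for prescribed errors. They also describe policy oscillation under function approximation. Russo (2023) attains the same order with state aggregation, including a version with on-policy weights. A recent preprint (arXiv:2612.22753) uses a cycle of length two to attain the classical loss for fitted value iteration. Better dependence on the horizon is available if the algorithm is changed, through conservative updates (Kakade & Langford (2002)) or non-stationary policies (Scherrer & Lesner (2012)).

### 2.2 Discussion of related works

Comparing occupation measures to obtain geometric decay of an *average* loss is an established idea. It rests on the performance difference identity of Kakade & Langford (2002), and Xiao (2022) develops it for policy mirror descent. Murthy et al. (2023) obtain a contraction for the average reward from the least stationary probability.

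Converting an average bound into a uniform one costs a power of $F$. To pay only $\log F$, we prove an exponential tail bound for the loss. The tool is the least excessive majorant from optimal stopping (Snell (1952)), together with a discrete form of the Lewy–Stampacchia inequality for obstacle problems. To our knowledge, this tail bound and both sides of (1) are new.

## 3 Preliminaries and the algorithm

### 3.1 Markov decision processes

The pre-decision space $\mathcal X$ is a Borel space. The post-decision space is $\mathcal Z=[0,1]^d$, with Lebesgue measure $m$. A decision $u\in\Gamma(x)$ earns a bounded contribution $C(x,u)$ and leads to $S(x,u)\in\mathcal Z$. From $z\in\mathcal Z$, the next pre-decision state has law $Q(z,\cdot)$. All data are measurable, and a policy is any measurable selection $\pi(x)\in\Gamma(x)$.

We write $\|\cdot\|$ for the sup norm and put

$$P_\pi(x,\cdot)=Q(S(x,\pi(x)),\cdot),\qquad D_\pi=I-\gamma P_\pi,\qquad G_\pi=D_\pi^{-1}=\sum_{t\ge0}\gamma^tP_\pi^t .$$

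With $C_\pi(x)=C(x,\pi(x))$, the pre-decision value is $J^\pi=G_\pi C_\pi$ and the post-decision value is $V^\pi=QJ^\pi$. The evaluation operator is $M_\pi J=C_\pi+\gamma P_\pi J$. We assume that an optimal policy $\pi^*$ exists, and mark its quantities with a star.

**Assumption 1 (density ratio $K$).** *Let $\lambda=mQ$. There are $a,b>0$ with $b\le Ka$ such that, for every policy $\pi$, the kernel $P_\pi$ has an invariant probability $\mu_\pi$ with $a\lambda\le\mu_\pi\le b\lambda$.*

This holds if every post-decision chain has an invariant density $f^\pi\in[a,b]$, since we may take $\mu_\pi=(f^\pi m)Q$. The assumption implies $\mu_\pi\le K\mu_\sigma$ for all policies $\pi,\sigma$. Since $b\ge1$, it also implies $\lambda\le K\mu_\pi$.

### 3.2 Polynomials

Let $\mathcal P_N$ be the polynomials of degree at most $N\ge1$ in each variable. This is the span of $F=(N+1)^d$ tensor Chebyshev polynomials. For $p\in\mathcal P_N$, Markov's inequality and the Legendre expansion give

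$$\|\partial_ip\|\le2N^2\|p\|,\qquad \|p\|^2\le(N+1)^{2d}\int p^2\,dm. \tag{2}$$

Jackson's theorem states that, for $N\ge r$, every $g\in C^r[0,1]$ is within $c_rN^{-r}\|g^{(r)}\|$ of a polynomial of degree at most $N$. See DeVore & Lorentz (1993).

### 3.3 Algorithm details

Approximate policy iteration starts from a fixed $\pi_0$ and produces possibly random estimates $\hat V_n$ and policies $\pi_{n+1}$. Let $\epsilon_n=\|\hat V_n-V^{\pi_n}\|$. Suppose that, at every $x$, the decision $\pi_{n+1}(x)$ maximizes $C(x,u)+\gamma\hat V_n(S(x,u))$ to within $\delta_n\ge0$. We take all errors and norms to be measurable, and assume that

$$\mathbb E\epsilon_n\le\epsilon,\qquad \mathbb E\delta_n\le\delta \tag{3}$$

for some $\epsilon>0$ and $\delta\ge0$. Put $\eta_n=\delta_n+2\gamma\epsilon_n$ and $\eta=\delta+2\gamma\epsilon$. Then

$$M_{\pi_{n+1}}J^{\pi_n}\ge M_\sigma J^{\pi_n}-\eta_n\quad\text{for every policy }\sigma. \tag{4}$$

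On-policy LSPI is the following special case. Let $\bar P_\pi$ be the post-decision kernel, and let $\langle g,h\rangle_\pi=\int gh f^\pi dm$. With $k\ge1$ collapsed transitions, the large-sample LSTD estimate is the $\hat V\in\mathcal P_N$ that satisfies

$$\big\langle p,(I-\gamma^k\bar P_\pi^k)(\hat V-V^\pi)\big\rangle_\pi=0\quad\text{for all }p\in\mathcal P_N. \tag{5}$$

The operator $\bar P_\pi$ is nonexpansive in this inner product (Tsitsiklis & Van Roy (1997)), so

$$\langle p,p\rangle_\pi\le H\big\langle p,(I-\gamma^k\bar P_\pi^k)p\big\rangle_\pi. \tag{6}$$

Hence (5) has a unique solution when $f^\pi>0$. Figure 2 gives the algorithm.

> **Step 0:** Choose $\pi_0$ and set $n=0$.
>
> **Step 1:** Choose any $k_n\ge1$. Let $\hat V_n$ solve (5) with $\pi=\pi_n$ and $k=k_n$.
>
> **Step 2:** Let $\pi_{n+1}(x)$ maximize $C(x,u)+\gamma\hat V_n(S(x,u))$. Increase $n$ and return to step 1.

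Figure 2: On-policy LSPI with Chebyshev polynomials, in the large-sample limit

Ma & Powell also multiply each polynomial by a weight that depends on $f^\pi$. Figure 2 omits this weight. The Lipschitz case of our upper bound applies with or without it.

## 4 Mean error bound under bounded invariant densities

Define the pre- and post-decision losses

$$e_n=J^*-J^{\pi_n}\ge0,\qquad \ell_n=V^*-V^{\pi_n}=Qe_n .$$

We want to show that the part of $e_n$ above a threshold shrinks. An improvement made on this set may be passed on to states whose loss is already small. We therefore measure the excess through its least excessive majorant.

Call a bounded measurable $h$ *excessive* if $D_*h\ge0$. Such a function is nonnegative, because $h=G_*D_*h$. For bounded measurable $g$, let $\mathcal Rg$ be the fixed point of the monotone contraction

$$h\mapsto\max\{g,\gamma P_*h\}.$$

The function $\mathcal Rg$ is excessive and dominates $g$. Iterating the map from any other excessive majorant gives a decreasing sequence, so $\mathcal Rg$ is the least one. In particular,

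$$\mathcal Rg\ge g_+,\qquad \mathcal R(g+t)\le\mathcal Rg+t\quad(t\ge0). \tag{7}$$

Put $\Phi_n(t)=\mu_*\big(\mathcal R(e_n-t)\big)$ and $\varrho=1-K^{-2}$.

**Lemma 4.1 (Contraction of the excess loss).** *Under assumption 1, on every sample path and for every $t\ge0$,*

$$\Phi_{n+1}(t+H\eta_n)\le\varrho\,\Phi_n(t).$$

**Proof:**

Write $\pi'=\pi_{n+1}$ and $w=e_n-e_{n+1}+H\eta_n$. Then $D_{\pi'}w=M_{\pi'}J^{\pi_n}-J^{\pi_n}+\eta_n$. Applying (4) with $\sigma=\pi_n$ and with $\sigma=\pi^*$ gives

$$D_{\pi'}w\ge(D_*e_n)_+. \tag{8}$$

Let $h=\mathcal R(e_n-t)$ and $r=D_*h\ge0$. If $r(x)>0$, then $h(x)=e_n(x)-t$. Since $h\ge e_n-t$ everywhere, at such a point

$$r(x)\le D_*(e_n-t)(x)\le D_*e_n(x).$$

With (8), this shows that $r\le D_{\pi'}w$ everywhere.

Let $W$ be the bounded solution of the contraction equation

$$W=r+\gamma\min\{P_*W,P_{\pi'}W\}.$$

Let $\sigma$ be the policy that follows $\pi^*$ where $P_*W\le P_{\pi'}W$ and follows $\pi'$ elsewhere. Then

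$$W=G_\sigma r\ge0,\qquad D_*W\le r,\qquad D_{\pi'}W\le r.$$

The last inequality gives $D_{\pi'}W\le D_{\pi'}w$, so $W\le w$ by positivity of $G_{\pi'}$. The middle inequality shows that $h-W$ is excessive. Moreover,

$$h-W\ge e_n-t-w=e_{n+1}-t-H\eta_n .$$

Therefore $\Phi_{n+1}(t+H\eta_n)\le\mu_*(h)-\mu_*(W)$.

Finally, $\mu_\pi G_\pi=H\mu_\pi$ for every policy. Using assumption 1 twice, and then $h=G_*r$,

$$\mu_*(W)\ge\frac{\mu_\sigma(W)}K=\frac{H\mu_\sigma(r)}K\ge\frac{H\mu_*(r)}{K^2}=\frac{\mu_*(h)}{K^2}.$$

This proves the lemma. ∎

**Theorem 1 (Exponential tail of the loss).** *Under assumption 1, on every sample path and for $0\le j\le n$,*

$$\int\Big(\ell_n-H\sum_{i=n-j}^{n-1}\eta_i\Big)_+dm\;\le\;K\Big(\varrho^n\|e_0\|+H\sum_{i=0}^{n-j-1}\varrho^{\,n-1-i}\eta_i\Big).$$

**Proof:**

By (7) and lemma 4.1,

$$\Phi_{i+1}(0)\le\Phi_{i+1}(H\eta_i)+H\eta_i\le\varrho\,\Phi_i(0)+H\eta_i .$$

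Start from $\Phi_0(0)\le\|e_0\|$ and apply this inequality for the first $n-j$ iterations. For the last $j$ iterations, apply lemma 4.1 itself. With $t=H\sum_{i=n-j}^{n-1}\eta_i$, this bounds $\Phi_n(t)$ by the expression in parentheses on the right side of the theorem. By Jensen's inequality, $\lambda\le K\mu_*$ and (7),

$$\int(\ell_n-t)_+dm\le\lambda\big((e_n-t)_+\big)\le K\Phi_n(t).$$

The claim follows. ∎

For example, suppose $\eta_n\le\eta$ for all $n$. Then the set on which the loss exceeds $(j+K^2)\eta H$ has asymptotic volume at most $Ke^{-j/K^2}$. To obtain a uniform bound, it remains to exclude very narrow peaks.

**Assumption 2.** *One of the following holds.*

- *(P) Every $\hat V_n$ lies in $\mathcal P_N$, and $V^*$ is within $\epsilon$ of $\mathcal P_N$. In this case put $v=(4dN^2)^{-d}$.*
- *(L) $V^*$ and every $V^{\pi_n}$ are $\Lambda$-Lipschitz for the maximum distance on $\mathcal Z$, with $\Lambda\ge\epsilon$. In this case put $v=(\epsilon/\Lambda)^d$.*

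**Theorem 2 (Mean error bound).** *Under (3) and assumptions 1 and 2,*

$$\limsup_{n\to\infty}\mathbb E\|V^*-V^{\pi_n}\|\le\min\Big\{\eta H^2,\;2\eta HK^2\Big(2+\log\frac Kv\Big)+8\epsilon\Big\}.$$

*The same bound, increased by $\epsilon$, holds for $\|V^*-\hat V_n\|$.*

**Proof:**

The first term is classical. By (8), $w\ge0$, and so $w\ge D_{\pi'}w\ge D_*e_n$. This says that $e_{n+1}\le\gamma P_*e_n+H\eta_n$, which gives the bound $\eta H^2$.

For the second term, we claim that on some cube of volume $v$,

$$\ell_n\ge\tfrac12\|\ell_n\|-2(\epsilon+\epsilon_n). \tag{9}$$

In case (L), take a cube of side $\epsilon/\Lambda$ that contains a maximizer of $\ell_n$. In case (P), $\ell_n$ is within $\epsilon+\epsilon_n$ of some $p\in\mathcal P_N$. By (2), $|p|\ge\|p\|/2$ on a cube of side $1/(4dN^2)$ that contains a maximizer of $|p|$. Since $\ell_n=|\ell_n|$, (9) follows.

For every $t\ge0$, (9) implies

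$$\|\ell_n\|\le2t+4(\epsilon+\epsilon_n)+\frac2v\int(\ell_n-t)_+dm.$$

Take $j=\lceil K^2\log(K/v)\rceil$, so that $K\varrho^j\le v$. For $n\ge j$, apply theorem 1 and take expectations:

$$\mathbb E\|\ell_n\|\le2j\eta H+8\epsilon+2K^2\eta H+\frac{2K}{v}\varrho^n\|e_0\|. \tag{10}$$

Letting $n\to\infty$ gives the second term. The statement about $\hat V_n$ follows from the triangle inequality. ∎

**Remark:** Lemma 4.1 uses only (4) and $\mu_\pi\le K\mu_\sigma$. In a finite problem with $\mu_*(x)\ge v$ for all $x$, we have $\|e_n\|\le t+\Phi_n(t)/v$. The same proof then gives the asymptotic bound $\eta HK^2(2+\log(1/v))$. For given $K$, the least stationary probability enters only through its logarithm.

## 5 A matching lower bound with Chebyshev polynomial approximation

The proof of lemma 4.1 changes measure twice, and the passage to the sup norm costs a logarithm. The next theorem shows that all of these losses occur together.

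**Theorem 3 (Lower bound for on-policy LSPI).** *For every $d$ there is $N_0(d)$ with the following property. Let $H\ge10$, $K\ge200$, $N\ge\max\{H^3,N_0(d)\}$ and $\epsilon>0$. Then there is a decision process with at most three decisions per state such that:*

*(a) Under every policy, the post-decision chain is uniformly ergodic and $\frac12\le f^\pi\le\frac K2$.*

*(b) Every $V^\pi$ is infinitely differentiable, $\epsilon N^{2d+5}$-Lipschitz and within $\epsilon$ of $\mathcal P_N$.*

*(c) For some initial policy and every sequence $(k_n)$, the algorithm in figure 2 has $\epsilon_n\le\epsilon$ and $\delta_n=0$. For every $n$, it satisfies*

$$\min\big\{\|V^*-V^{\pi_n}\|,\ \|V^*-\hat V_n\|\big\}\ge10^{-9}\,\epsilon H\min\{H,K^2\log N\}.$$

The idea is as follows, for $K^2\le H$. The process passes through a sequence of stages. In each stage the controller can wait for about $K$ periods and earn about $\epsilon H$ per period. It can instead enter one of two corridors. LSPI behaves well in one corridor and badly in the other, and the roles are exchanged at every iteration. The unused corridor always looks better than waiting, so LSPI never waits.

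To keep unused corridors populated, the flow must grow by a factor of about $1+1/K$ per stage. Polynomials of degree $N$ can then resolve about $K\log N$ stages. The forgone waiting time is about $K^2\log N$.

We give the construction for $\epsilon=2$. Multiplying all contributions by $\epsilon/2$ gives the general case. Throughout, $\gamma\ge0.9$. Constants in $O(\cdot)$ and the meaning of "large $N$" depend only on $d$.

### 5.1 The decision process

**Parameters.** Put

$$q=\min\Big\{\frac K{100},\sqrt H\Big\}\ge2,\qquad L=1+\Big\lceil\frac{q\log N}{60}\Big\rceil,\qquad \theta_j=N^{-5/6}\Big(1+\frac5q\Big)^{j-1},$$

and let $\bar\theta=\sum_{j=1}^L\theta_j$. We have $\theta_{L+1}\le e^5N^{-3/4}$, $\bar\theta\le q\theta_{L+1}/5$ and $q^2H\le N^{2/3}$. Hence

$$qH\bar\theta\le30N^{-1/12}. \tag{11}$$

**Cells.** We identify an interval $I$ with the slab $I\times[0,1]^{d-1}$. Stage $j\in\{1,\dots,L\}$ has five closed intervals, called cells. One is a waiting cell $A_j$ of length $q\theta_j$. Each of its two corridors $c=(j,0),(j,1)$ has cells $O_c$ and $T_c$ of length $H\theta_j/4$.

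For each cell $I$ of stage $j$, take a smooth function $\psi_I$ with values in $[0,1]$. It equals one on $I$ and falls to zero across two flanks, each of width $\theta_j$ and integral $\theta_j/2$. Take one more such function $\psi_0$, with flanks of width $\theta_1$ and total integral $q\theta_1$. All flanks are rescalings of one fixed profile.

The supports have total length at most $2qH\bar\theta$. By (11), we can place them disjointly in $(0,1)$ for large $N$. Let $B$ be the complement of the cells. It contains all flanks and the support of $\psi_0$, and $m(B)\to1$ as $N\to\infty$.

**An unresolved oscillation.** Fix a smooth $\omega$ with values in $[0,1]$ and compact support in $(0,1)$. We require it to be symmetric about $\frac12$ and equal to one on $[\frac14,\frac34]$. Let $\nu=N^{2d+4}$ and $\xi(t)=\sin(2\pi\nu t)$.

On $T_c$, rescale the first coordinate to $t\in[0,1]$ and define $\omega_c=\omega(t)$ and $\chi_c=\omega(t)\xi(t)$. Both functions vanish outside $T_c$. We have

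$$\int_0^1\omega\xi\,dt=0,\qquad \kappa:=\int_0^1\omega\xi^2dt\in[\tfrac14,\tfrac12].$$

Set

$$\beta=\frac1{40},\qquad \zeta=\Big(1-\frac1q\Big)\gamma^2,\qquad \Delta=\frac{H(\gamma\kappa-\beta)}{2+\gamma/2}.$$

Then $0.08H\le\Delta\le H/4$ and $\gamma\zeta\ge0.36$.

**Decisions.** A pre-decision state consists of a label and an independent uniform noise variable in $[0,1]^d$. A *move to* a set applies a fixed map that sends the noise to a uniform point of that set. The *tilted move* to $T_c$ instead gives $t$ the density $1-\xi(t)$, and leaves the other coordinates uniform. Policies may depend on both the label and the noise. Figure 3 lists the labels.

| Label | Decision | Move | Contribution |
|---|---|---|---|
| $\mathsf{in}_j$, $j\le L$ | forced | to $A_j$ | $\gamma\zeta\Delta$ |
| $\mathsf{in}_{L+1}$ | forced | to $B$ | $\gamma(1+\gamma+\zeta)\Delta\bar\theta/m(B)$ |
| $\mathsf{gate}_j$ | wait | to $A_j$ | $\Delta/4$ |
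| | enter corridor $s\in\{0,1\}$ | to $O_{(j,s)}$ | $0$ |
| $\mathsf{pick}_c$ | safe | to $O_c$ | $0$ |
| | risky | tilted, to $T_c$ | $\beta$ |
| $\mathsf{flat}_c$ | forced | to $T_c$ | $0$ |
| $\mathsf{up}_c$, $\mathsf{down}_c$ | forced | to $O_c$ | $+4$, $-4$ |

Figure 3: Labels and decisions of the example

**Exogenous transitions.** Identify each label with its point mass. For a corridor $c$ of stage $j$, define

$$Y_c=\tfrac12\mathsf{pick}_c+\tfrac14\mathsf{flat}_c+\tfrac18\mathsf{up}_c+\tfrac18\mathsf{down}_c,$$

$$Q_{A_j}=(1-\tfrac1q)\,\mathsf{gate}_j+\tfrac1q\,\mathsf{in}_{j+1},\qquad Q_{O_c}=\gamma Y_c+(1-\gamma)\,\mathsf{in}_{j+1},\qquad Q_{T_c}=Y_c .$$

From $z$, the next label has law

$$\sum_I\psi_I(z)Q_I+\psi_0(z)\,\mathsf{in}_1+\Big(1-\psi_0(z)-\sum_I\psi_I(z)\Big)\mathsf{in}_{L+1}+\frac18\sum_c\chi_c(z)(\mathsf{up}_c-\mathsf{down}_c). \tag{12}$$

This is a probability law, because $|\chi_c|\le1$ and $\chi_c$ is supported in $T_c$.

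### 5.2 Invariant densities and value functions

**Lemma 5.1.** *For large $N$, statements (a) and (b) of theorem 3 hold.*

**Proof:**

(a) Fix a policy. From any cell, forced labels alone lead to $\mathsf{in}_{L+1}$ within $L+1$ steps, with probability bounded away from zero. From $B$, the next label either is $\mathsf{in}_{L+1}$ or leads to a cell. After $\mathsf{in}_{L+1}$ the state is uniform on $B$, and this label is repeated with positive probability. Hence $\bar P_\pi^{L+2}(z,\cdot)$ dominates a fixed positive multiple of the uniform law on $B$. The chain is therefore uniformly ergodic.

All moves have densities, so the invariant law has a density $f^\pi$. The set $B$ is entered only through $\mathsf{in}_{L+1}$, so $f^\pi$ equals a positive constant $f_B$ there. Put $g=f^\pi/f_B$.

The *rate* of a label is the integral of its probability (12) against $g\,dm$. For a cell of stage $j$, write

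$$[I]=\int\psi_Ig\,dm=\theta_j+\int_Ig\,dm .$$

The rate of $\mathsf{in}_1$ is $q\theta_1$. By invariance, the total mass of the cells of stage $j$ equals the rate of $\mathsf{in}_j$ plus the rates of that stage's gate and corridor labels. For $j<L$, those gate and corridor rates and the rate of $\mathsf{in}_{j+1}$ add up to the sum of $[I]$ over the five cells. Thus the rate of $\mathsf{in}_{j+1}$ exceeds that of $\mathsf{in}_j$ by $5\theta_j$. By induction, $\mathsf{in}_j$ has rate $q\theta_j$ for all $j\le L$, whatever the policy.

Fix a stage and drop the index $j$. Let $x_0$ and $x_1$ be the rates at which the gate is followed by entry into the two corridors. Invariance on $A$ gives

$$[A]=\theta+q\theta+(1-\tfrac1q)[A]-x_0-x_1 .$$

Hence $x_s\le(q+1)\theta$, and the gate has rate at most $[A]\le q(q+1)\theta$. Dividing by the length $q\theta$ of $A$ gives $1\le g\le q+2$ on $A$.

In corridor $s$, the four labels have total rate $U=\gamma[O]+[T]$. Invariance gives $[O]+[T]=2\theta+x_s+U$, so $[O]=H(2\theta+x_s)$. Also $U\ge\gamma[O]$, and the forced moves give $[O]\ge U/4$. Therefore

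$$H\theta\le U\le4(q+3)H\theta .$$

Each of $O$ and $T$ has length $H\theta/4$ and receives forced uniform moves at rate $U/4$. So $g\ge1$ on both. The tilted density is at most $2$. However the policy uses the noise, it follows that

$$g\le\frac{U/4+U}{H\theta/4}\ \text{ on }T,\qquad g\le\frac{3U/4+q(q+1)\theta}{H\theta/4}\ \text{ on }O .$$

Both bounds are at most $20(q+3)\le50q$.

We have shown that $1\le g\le50q$. The cells have total length $(q+H)\bar\theta$, so (11) gives $1\le\int g\,dm\le2$ for large $N$. Thus $f_B\in[\frac12,1]$ and $\frac12\le f^\pi\le50q\le K/2$.

(b) For large $N$, all contributions are at most $H$ in absolute value, so $\|J^\pi\|\le H^2$. The labels $\mathsf{up}_c$ and $\mathsf{down}_c$ have the same forced move, so their values differ by exactly $8$. By (12),

$$V^\pi=\alpha+\alpha_0\psi_0+\sum_I\alpha_I\psi_I+\sum_c\chi_c,$$

with coefficients bounded by $2H^2$. This function is smooth. Its Lipschitz constant is $O((H^2+\nu)/\theta_1)$, which is at most $N^{2d+5}$ for large $N$.

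Without the last sum, its $r$-th derivative is at most a constant times $H^2N^{5r/6}$. Jackson's theorem with $r=12d+18$ approximates this part to within $O(N^{-2d-2})$. The last sum has norm at most one, so $V^\pi$ is within $2$ of $\mathcal P_N$. ∎

### 5.3 The policy cycle

For $s\in\{0,1\}$, let $\sigma_s$ be the policy that enters corridor $s$ at every gate. It chooses *risky* in the corridors $(j,s)$, which we call active. It chooses *safe* in the other corridors, which we call idle. Define

$$U_s=-\Delta\sum_{j=1}^L\big(\zeta\psi_{A_j}+\gamma\psi_{O_{(j,s)}}+\psi_{T_{(j,s)}}\big),\qquad \tilde V_s=U_s-\frac13\sum_{j=1}^L\omega_{(j,s)} .$$

**Lemma 5.2.** *We have $V^{\sigma_s}=U_s+\sum_c\chi_c$. The solution $\hat V$ of (5) for $\sigma_s$ satisfies $\|\hat V-\tilde V_s\|=O(1/N)$, uniformly in $k\ge1$.*

**Proof:**

For the first claim we check the evaluation equation. For each label, add its contribution to $\gamma$ times the mean of $U_s+\sum_c\chi_c$ after its move. The results are as follows.

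- Every $\mathsf{in}_j$, including $\mathsf{in}_{L+1}$, has value $0$.
- Every gate has value $-\gamma^2\Delta$.
- In an idle corridor, $\mathsf{pick}$ and $\mathsf{flat}$ have value $0$, while $\mathsf{up}$ and $\mathsf{down}$ have values $\pm4$.
- In an active corridor, these labels have values $\beta-\gamma\kappa-\gamma\Delta$, $-\gamma\Delta$ and $\pm4-\gamma^2\Delta$, respectively.

The mean under $Y_c$ is $0$ for an idle corridor. For an active corridor it is

$$\tfrac12(\beta-\gamma\kappa)-\big(\tfrac34\gamma+\tfrac14\gamma^2\big)\Delta=-\Delta,$$

because $1-\frac34\gamma-\frac14\gamma^2=(1-\gamma)(1+\gamma/4)$. Substitution into (12) returns $U_s+\sum_c\chi_c$, which proves the first claim.

For the second claim, drop the subscript $\sigma_s$ from the kernel and the inner product. Put $E=V^{\sigma_s}-\tilde V_s$. This function equals $\omega\xi$ on idle cells $T_c$, equals $\omega(\xi+\frac13)$ on active cells $T_c$, and vanishes elsewhere.

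From every state, the probabilities of $\mathsf{pick}_c$ and $\mathsf{flat}_c$ are in the ratio $2:1$. Given a transition into $T_c$, the coordinate $t$ therefore has density $1$ if $c$ is idle, and density $1-\frac23\xi$ if $c$ is active. Both $\xi$ and $(\xi+\frac13)(1-\frac23\xi)$ have period $1/\nu$ and mean zero. Integrating one period at a time gives, for every $C^1$ function $p$,

$$\|\bar P(pE)\|=O\big((\|p\|+\|\partial_1p\|)/\nu\big).$$

Taking $p=1$ gives the first estimate below. Integrating against the invariant law and using (2) gives the second:

$$\|\bar P^kE\|=O(1/\nu),\qquad |\langle p,E\rangle|=O(N^2\|p\|/\nu)\quad(p\in\mathcal P_N). \tag{13}$$

As in lemma 5.1(b), there is $p_0\in\mathcal P_N$ with $\|\tilde V_s-p_0\|=O(N^{-2d-2})$. Let $p=\hat V-p_0$ and $\mathcal A=I-\gamma^k\bar P^k$. By (5) and (13),

$$\langle p,\mathcal Ap\rangle=\langle p,\mathcal A(\tilde V_s-p_0)\rangle+\langle p,E\rangle-\gamma^k\langle p,\bar P^kE\rangle=O(N^{-2d-2}\|p\|).$$

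By (2), (6) and $f^{\sigma_s}\ge\frac12$,

$$\|p\|^2\le2(N+1)^{2d}H\langle p,\mathcal Ap\rangle .$$

Thus $\|p\|=O(H/N^2)=O(1/N)$, which proves the second claim. ∎

**Lemma 5.3.** *If $\|\hat V-\tilde V_s\|\le1/100$, the unique greedy policy for $\hat V$ is $\sigma_{1-s}$.*

**Proof:**

We first score each decision by its contribution plus $\gamma\tilde V_s$ at its destination. The following comparisons hold for every value of the noise.

- In an idle corridor, *risky* scores $\beta=1/40$ and *safe* scores $0$.
- In an active corridor, *safe* scores $-\gamma^2\Delta$ and *risky* scores at most $\beta-\gamma\Delta$. So *safe* wins by at least $\gamma\Delta/H-\beta\ge0.047$.
- At a gate, the idle corridor scores $0$ and the active corridor scores $-\gamma^2\Delta$. Waiting scores $(\frac14-\gamma\zeta)\Delta\le-0.1\Delta$. So the idle corridor wins by at least $0.08$.

These winners are the decisions of $\sigma_{1-s}$, and every margin is at least $1/40$. Replacing $\tilde V_s$ by $\hat V$ changes a margin by at most $1/50$. ∎

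**Proof of theorem 3:**

Parts (a) and (b) are lemma 5.1. Take $N$ large enough that the error in lemma 5.2 is at most $1/200$, and start from $\sigma_0$. By lemma 5.3, the algorithm alternates between $\sigma_0$ and $\sigma_1$. Its evaluation error is at most $\|E\|+1/200\le4/3+1/200<2$. On $A_1$, both $V^{\pi_n}$ and $\hat V_n$ are at most $-\zeta\Delta+1/200<0$. It remains to bound $V^*$ from below there.

Start at $z\in A_1$ and use the policy that always waits and always chooses *safe*. This policy enters each $T_c$ only by uniform moves. The labels $\mathsf{up}_c$ and $\mathsf{down}_c$ are therefore equally likely at every time, and their contributions cancel in expectation. All other contributions are nonnegative.

Let $\tau$ be the number of labels drawn up to and including the first $\mathsf{in}_L$. Each of these labels contributes at least $\Delta/4$. The variable $\tau$ is a sum of $L-1$ independent geometric variables of mean $q$, so

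$$\mathbb E\gamma^\tau=\Big(1+\frac q{\gamma H}\Big)^{-(L-1)}\le\frac1{1+q(L-1)/H}.$$

Consequently,

$$V^*(z)\ge\frac\Delta4H(1-\mathbb E\gamma^\tau)\ge\frac\Delta8\min\{H,q(L-1)\}\ge\frac H{100}\min\Big\{H,\frac{q^2\log N}{60}\Big\}.$$

Since $q^2=\min\{10^{-4}K^2,H\}$ and $\log N\ge1$, the right side is at least $H\min\{H,K^2\log N\}/(6\cdot10^7)$. Scaling by $\epsilon/2$ proves (c). ∎

**Remark:** The cycle survives sampling. From a fixed starting state, the sample LSTD estimate converges almost surely to the solution of (5), by the law of large numbers for uniformly ergodic chains (Meyn & Tweedie (1993)). Given $\alpha>0$, choose the sample size in iteration $n$ so that, under either $\sigma_s$, a deviation above $1/200$ has probability at most $\alpha2^{-n-1}$. By lemma 5.3, the conclusions of (c) then hold for all $n$ with probability at least $1-\alpha$.

**Corollary 5.1 (Worst-case order).** *Fix $d$, and let $H\ge10$, $K\ge200$ and $\delta\le\epsilon$. Consider the supremum of $\limsup_n\mathbb E\|V^*-\hat V_n\|$ over all problems and runs that satisfy (3), assumption 1 and the indicated case of assumption 2. Up to constants depending only on $d$, this supremum equals:*

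- *$\epsilon H\min\{H,K^2\log F\}$ in case (P), provided $N\ge\max\{H^3,N_0(d)\}$;*
- *$\epsilon H\min\{H,K^2\log(\Lambda/\epsilon)\}$ in case (L), provided $\Lambda/\epsilon\ge(2\max\{H^3,N_0(d)\})^{2d+5}$.*

*The same holds for the policy loss $\|V^*-V^{\pi_n}\|$. In both cases the algorithm in figure 2 attains this order.*

**Proof:**

If $K^2>H$, use the first term in theorem 2. Otherwise $\log K\le\log(1/v)$, and the two terms together give the stated upper bounds. The lower bound in case (P) is theorem 3. In case (L), apply that theorem with $N=\lfloor(\Lambda/\epsilon)^{1/(2d+5)}\rfloor$. ∎

Taking $K=100\sqrt H$ in theorem 3 gives an error of order $\epsilon H^2$, although every invariant density is at least $\frac12$. A lower bound on the densities alone therefore does not improve the classical order.

## 6 Conclusion

Two-sided bounds on the invariant densities of all policies force the loss of approximate policy iteration to have an exponential tail. For polynomial estimates of an approximable $V^*$, this replaces one factor of the horizon in the sup-norm bound by $K^2\log(KF)$. In the range of corollary 5.1, on-policy LSPI with Chebyshev polynomials attains the resulting order, so neither the square nor the logarithm can be removed.

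The example leaves several cases open. It does not cover degrees below $H^3$, density ratios close to one, convex decision sets, or the density-weighted basis of Ma & Powell. Theorem 2 applies in these cases whenever its assumptions hold, but we do not know whether it is sharp there.

## References

Bertsekas, D. & Tsitsiklis, J. (1996), *Neuro-Dynamic Programming*, Athena Scientific.

'Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation' (2026), arXiv:2612.22753.

DeVore, R. & Lorentz, G. (1993), *Constructive Approximation*, Springer.

Kakade, S. & Langford, J. (2002), Approximately optimal approximate reinforcement learning, *in* 'Proceedings of ICML'.

Ma, J. & Powell, W. B. (2010), 'Convergence analysis of on-policy LSPI for multi-dimensional continuous state and action-space MDPs and extension with orthogonal polynomial approximation', manuscript, Princeton University.

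Meyn, S. & Tweedie, R. (1993), *Markov Chains and Stochastic Stability*, Springer.

Munos, R. (2003), Error bounds for approximate policy iteration, *in* 'Proceedings of ICML'.

Murthy, Y., Moharrami, M. & Srikant, R. (2023), 'Performance bounds for policy-based average reward reinforcement learning algorithms', arXiv:2302.01450.

Russo, D. (2023), 'Approximation benefits of policy gradient methods with aggregated states', *Management Science*; arXiv:2007.11684.

Scherrer, B. (2014), Approximate policy iteration schemes: A comparison, *in* 'Proceedings of ICML'; arXiv:1405.2878.

Scherrer, B. & Lesner, B. (2012), 'On the use of non-stationary policies for stationary infinite-horizon Markov decision processes', *Advances in Neural Information Processing Systems* **25**.

Snell, J. L. (1952), 'Applications of martingale system theorems', *Transactions of the American Mathematical Society* **73**, 293–312.

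Tsitsiklis, J. & Van Roy, B. (1997), 'An analysis of temporal-difference learning with function approximation', *IEEE Transactions on Automatic Control* **42**(5), 674–690.

Xiao, L. (2022), 'On the convergence rates of policy gradient methods', *Journal of Machine Learning Research* **23**.
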